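# The maximum principle for the periodic wave equation with pointwise control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove the maximum principle, with a square integrable adjoint state, for convex periodic control of the wave equation under pointwise control constraints. It holds for every period and every bounded open set in $R^n$, $n\le 3$. We assume that the control acts on the whole domain, that an $L^\infty$ interiority condition holds, that the control cost is minimal inside the constraint interval, and that the forcing has two time derivatives in $L^2$. An example in $R^3$ shows that continuity of the forcing in time is not enough. For $n\le3$ we also obtain the maximum principle for time optimal control to rest under the bound $|u|\le1$, when the data are regular and the optimal time exceeds twice the diameter of the domain.

**Keywords**

Periodic wave equation, pointwise constraints, maximum principle, Huygens' principle, time optimal control

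## 1 INTRODUCTION

The main subject of this paper is the problem

*Minimize*

$$\int_Q \big(g(x,y(x,t))+h(u(x,t))\big)\,dx\,dt \tag{1}$$

*over all $y,u\in L^2(Q)$ which satisfy*

$$\begin{aligned}&y_{tt}-\Delta y=u+f\ \text{ in } Q=\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\\ &y(\cdot,0)=y(\cdot,T),\qquad y_t(\cdot,0)=y_t(\cdot,T).\end{aligned} \tag{2}$$

Here $\Omega\subset R^n$ is open and bounded, and $g(x,\cdot)$ and $h$ are convex. The function $h$ may take the value $+\infty$, so constraints such as $|u(x,t)|\le1$ are included.

Barbu (1996) derived the maximum principle for periodic problems from a closed range hypothesis and an interiority condition in the control space, here $L^2(\Omega)$. That condition excludes pointwise bounds. For the vibrating string, interiority in $L^\infty$ is sufficient (Barbu (1997)). The closing remark of Barbu (1996) leaves open the case of a general domain.

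The difficulty is that interiority in $L^\infty$ bounds the approximate adjoint states only in $L^1(Q)$, so their limit may be a measure. For a string with a resonant period, such bounds can be improved by d'Alembert's formula (see Brezis and Nirenberg (1978)). For general $\Omega$ and $T$ there is no description of the null space of the periodic wave operator, and its range need not be closed.

We show that for $n\le3$ an adjoint state in $L^2(Q)$ exists nevertheless, provided that $f_{tt}\in L^2(Q)$ and $h$ is minimal at an interior point of its domain (Theorem 1). Nothing is assumed about $T$, the boundary or the spectrum. If $f$ is only continuous in time with values in $L^2(\Omega)$, as in Barbu (1996), the answer is negative in general: there may be no adjoint state even in $L^1(Q)$ (Theorem 2).

For $n\le3$, regular data and optimal times larger than $2\operatorname{diam}\Omega$, the method also gives the maximum principle for the time optimal problem with $|u(x,t)|\le1$ (Theorem 3). Earlier work on time optimal and norm optimal control of waves treats bounds on $\|u(t)\|_{L^2}$ (Fattorini (1977), Kunisch and Wachsmuth (2013)) or one space dimension (Gugat and Leugering (2008)).

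The proofs use a convex function of the adjoint state, essentially the maximized Hamiltonian, whose Cauchy data on $\partial\Omega$ vanish. Its extension by zero solves a wave equation in the whole space, where there is no resonance. Optimality bounds the source term in $L^1$, and Huygens' principle turns this into an $L^2$ bound.

We write $\Box=\partial_t^2-\Delta$ and $d=\operatorname{diam}\Omega$. By $A$ we denote $-\Delta$ with form domain $H^1_0(\Omega)$. Its eigenvalues are $\lambda_k^2$, and its orthonormal eigenfunctions $\varphi_k$ belong to $L^\infty(\Omega)$. Let $\mu_m=2m\pi/T$, and let $\mathcal W$ be the self-adjoint operator in $L^2(Q)$ which multiplies $e^{i\mu_mt}\varphi_k$ by $\lambda_k^2-\mu_m^2$. System (2) means $\mathcal Wy=u+f$, and a pair which satisfies it is called admissible. The symbols $\|\cdot\|_r$ and $(\cdot,\cdot)$ stand for the $L^r$ norm and the integral pairing on the space-time cylinder under consideration. In Sections 3 and 4, functions on $Q$ are extended periodically in $t$.

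## 2 AN A PRIORI ESTIMATE FOR WAVES

In this section $n\le3$, $I=(t_1,t_2)$ is a bounded interval, and $J$ is a compact subinterval of $(t_1+d,t_2-d)$. The constants $C$ depend only on $\Omega$, $I$ and $J$.

Global estimates of the following kind are known (see Foster (2019)). We give a direct proof of the local form that we need. The computation is a case of the composition formula of Riesz (1949).

**Proposition 1** *Let $w\in L^1(R^n\times I)$ vanish outside $\Omega\times I$, and suppose that $\Box w\in L^1(R^n\times I)$. Then*

$$\|w\|_{L^2(\Omega\times J)}\le C(\|\Box w\|_1+\|w\|_1). \tag{3}$$

**Proof.** First let $n=3$. Mollification changes $d$ and $I$ by arbitrarily small amounts. We may therefore assume that $w$ is smooth and vanishes for $x$ outside a compact set $K$, and that for some $r>\operatorname{diam}K$ we have $[t-r,t+r]\subset I$ for all $t\in J$. Set $F=\Box w$, extended by zero for $t\notin I$.

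Let $(x,t)\in K\times J$. The Cauchy data of $w$ at the times $t\pm r$ vanish near the sphere $|\xi-x|=r$. Kirchhoff's formula, used forward and backward in time, gives

$$w(x,t)=\frac1{4\pi}\int_K\frac{F(\xi,t-|x-\xi|)}{|x-\xi|}\,d\xi=\frac1{4\pi}\int_K\frac{F(\xi',t+|x-\xi'|)}{|x-\xi'|}\,d\xi'.$$

We multiply the two expressions and integrate. With $r_1=|x-\xi|$ and $r_2=|x-\xi'|$, we obtain

$$\int_{K\times J}w^2\le\frac1{16\pi^2}\int_K\int_K\int_{R^3}\frac{\Gamma_{\xi\xi'}(r_1+r_2)}{r_1r_2}\,dx\,d\xi\,d\xi',$$

where $\Gamma_{\xi\xi'}(\sigma)=\int_R|F(\xi,t)|\,|F(\xi',t+\sigma)|\,dt$.

Let $D=|\xi-\xi'|>0$. After integration over the angle around the axis through $\xi$ and $\xi'$, the volume element is $2\pi D^{-1}r_1r_2\,dr_1dr_2$ on the set $|r_1-r_2|<D<r_1+r_2$. Hence the inner integral equals $2\pi\int_D^\infty\Gamma_{\xi\xi'}(\sigma)\,d\sigma$, and

$$\int_{K\times J}w^2\le\frac1{8\pi}\|F\|_1^2 .$$

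If $n<3$, apply this inequality to $w(x,t)\zeta(x')$, where $\zeta\in C_0^\infty(R^{3-n})$ is nonzero and has small support. $\square$

Now let $\Phi:R\to R$ be convex, with a Lipschitz derivative, and suppose that

$$\Phi(0)=\Phi'(0)=0,\qquad|\Phi'|\le1,\qquad\Phi(s)\ge|s|-M\quad\forall s\in R. \tag{4}$$

We set $\Phi''=0$ where $\Phi'$ is not differentiable. The chain rule then holds for the composition of $\Phi'$ with a Sobolev function.

**Proposition 2** *Let $p\in L^2(I;H_0^1(\Omega))$ be such that $p_t$ and $\Box p$, computed in $\Omega\times I$, belong to $L^2(\Omega\times I)$. Then*

$$\|p\|_{L^2(\Omega\times J)}\le C\big(M+\|p\|_1+\|\Box p\|_1+\min\{E_t,E_x\}\big), \tag{5}$$

*where*

$$E_t=\int_{\Omega\times I}\Phi''(p)p_t^2,\qquad E_x=\int_{\Omega\times I}\Phi''(p)|\nabla p|^2 .$$

*The constant $C$ is independent of $\Phi$.*

**Proof.** Extend $p$ and $\eta=\Box p$ by zero outside $\Omega\times I$. Then $p$ and $w=\Phi(p)$ belong to $H^1(R^n\times I)$.

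Let $\psi\in C_0^\infty(R^n\times I)$. We do not require $\psi$ to vanish on $\partial\Omega\times I$. Since $\Phi'(0)=0$, we still have $\psi\Phi'(p)\in H_0^1(\Omega\times I)$. Testing the equation $\Box p=\eta$ with this function gives

$$\int(-w_t\psi_t+\nabla w\cdot\nabla\psi)=\int\psi\big(\Phi'(p)\eta+\Phi''(p)(p_t^2-|\nabla p|^2)\big).$$

In other words,

$$\Box w=\Phi'(p)\eta+\Phi''(p)(p_t^2-|\nabla p|^2)\quad\text{in }\mathcal D'(R^n\times I). \tag{6}$$

Choose an open interval $I'\Subset I$ such that $I'$ and $J$ still satisfy the condition at the beginning of this section. Choose $\chi\in C_0^\infty(I)$ with $0\le\chi\le1$ and $\chi=1$ on $I'$. Since $0\le w\le|p|$, testing (6) with $\chi(t)$ yields

$$\Big|\int\chi\,\Phi''(p)(p_t^2-|\nabla p|^2)\Big|\le C\|p\|_1+\|\eta\|_1 .$$

As $\Phi''\ge0$, it follows that

$$\int\chi\,\Phi''(p)(p_t^2+|\nabla p|^2)\le2\min\{E_t,E_x\}+C\|p\|_1+\|\eta\|_1 .$$

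This bounds the right side of (6) in $L^1(R^n\times I')$. Proposition 1 and the inequality $|p|\le w+M$ now give (5). $\square$

Identity (6) is a hyperbolic counterpart of the computation behind the inequality of Kato (1972).

We also need an elementary fact. Let $\mathcal P$ be the Hilbert space of free waves

$$p=\sum_k(a_k\cos\lambda_kt+b_k\sin\lambda_kt)\varphi_k,\qquad\|p\|_{\mathcal P}^2=\sum_k(a_k^2+b_k^2)<\infty .$$

On an interval $J'$ of length $l>0$, the integral of $(a\cos\lambda t+b\sin\lambda t)^2$ is at least $\frac12(a^2+b^2)(l-\lambda^{-1}|\sin\lambda l|)$. Since $\lambda_k\ge\lambda_1>0$, we have

$$\|p\|_{\mathcal P}\le C_l\|p\|_{L^2(\Omega\times J')}. \tag{7}$$

## 3 THE MAXIMUM PRINCIPLE

Let $D(h)=\{u\in R;\ h(u)<\infty\}$. Our hypotheses on problem (1) are the following.

- (i) $g:\Omega\times R\to[0,\infty)$ is measurable in $x$ and convex in $y$, and $g(x,y)\le Cy^2+g_1(x)$ with $g_1\in L^1(\Omega)$.
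- (ii) $h:R\to[0,+\infty]$ is convex and lower semicontinuous, $h(0)=0$ and $0\in\operatorname{int}D(h)$.
- (iii) There is an admissible pair $(\bar y,\bar u)$ such that $\bar u$ takes its values in a compact subset of $\operatorname{int}D(h)$.
- (iv) $f$, $f_t$ and $f_{tt}$ belong to $L^2(Q)$, the derivatives being those of the periodic extension.

After a translation and the addition of a constant, (ii) covers every lower semicontinuous convex $h$ which is minimal at an interior point of $D(h)$. Hypothesis (iii) is the interiority condition in $L^\infty$. It holds with $\bar y=0$ if the values of $-f$ lie in a compact subset of $\operatorname{int}D(h)$.

**Theorem 1** *Let $\Omega$ be any bounded open subset of $R^n$, $n\le3$, let $T>0$, and assume (i)–(iv). An admissible pair $(y^*,u^*)$ is optimal in problem (1) if and only if there are $p,\eta\in L^2(Q)$ such that*

$$\mathcal Wp=-\eta,\qquad\eta(x,t)\in\partial g(x,y^*(x,t))\quad\text{a.e. in }Q, \tag{8}$$

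$$u^*(x,t)\in\partial h^*(p(x,t))\quad\text{a.e. in }Q. \tag{9}$$

*Moreover, $p\in C([0,T];L^2(\Omega))$.*

Here $h^*$ is the conjugate of $h$. Thus (9) says that $u^*(x,t)$ maximizes $v\mapsto p(x,t)v-h(v)$.

**Proof.** Let $G(y)=\int_Qg(x,y)$ and $H(u)=\int_Qh(u)$. Both functionals are convex on $L^2(Q)$. The first is continuous and the second is lower semicontinuous. If (8) and (9) hold and $(y,u)$ is admissible, then

$$G(y)+H(u)-G(y^*)-H(u^*)\ge(\eta,y-y^*)+(p,u-u^*)=0 .$$

This proves sufficiency. We prove necessity in four steps.

*Step 1. Approximation.* Let $\gamma$ be the infimum in (1). It is finite by (iii). For $0<\delta\le1$, let $G_\delta$ and $H_\delta$ be obtained from $G$ and $H$ by adding $\frac\delta2\|\cdot\|_2^2$. For $\varepsilon>0$ the problem

$$\text{Min}\Big\{G_\delta(y)+H_\delta(u)+\frac1{2\varepsilon}\|\mathcal Wy-u-f\|_2^2;\ y\in D(\mathcal W),\ u\in L^2(Q)\Big\} \tag{10}$$

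has a solution, because the functional is coercive and $\mathcal W$ is closed.

Fix $\delta$ and let $\varepsilon\to0$. Comparison with $(\bar y,\bar u)$ shows that the solutions stay bounded and that their weak limit points are admissible. We may therefore choose $\varepsilon=\varepsilon(\delta)$ so that the minimum in (10) is at least $\gamma-\delta$. Let $(y_\delta,u_\delta)$ be the corresponding solution, and set $p_\delta=\varepsilon^{-1}(\mathcal Wy_\delta-u_\delta-f)$.

Variation of $y$ gives $G_\delta'(y_\delta;z)+(p_\delta,\mathcal Wz)\ge0$ for all $z\in D(\mathcal W)$. The directional derivative is bounded by a multiple of $\|z\|_2$, so $p_\delta\in D(\mathcal W)$. Varying $u$ as well, we obtain

$$\begin{aligned}&\eta_\delta:=-\mathcal Wp_\delta\in\partial G_\delta(y_\delta),\qquad u_\delta=\beta_\delta(p_\delta),\\ &\mathcal Wy_\delta=\beta_\delta(p_\delta)+\varepsilon p_\delta+f .\end{aligned} \tag{11}$$

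The function $\beta_\delta=(\partial h+\delta\,\mathrm{Id})^{-1}$ is Lipschitz and nondecreasing, and $\beta_\delta(0)=0$.

*Step 2. The bound in $L^1$.* By (11), we have $(\eta_\delta,y_\delta)+(p_\delta,u_\delta+f)=-\varepsilon\|p_\delta\|_2^2$. The subgradient inequalities therefore give, for all $y,u\in L^2(Q)$,

$$\begin{aligned}G_\delta(y)+H_\delta(u)-(\eta_\delta,y)-(p_\delta,u+f)&\ge G_\delta(y_\delta)+H_\delta(u_\delta)+\varepsilon\|p_\delta\|_2^2\\&\ge\gamma-\delta .\end{aligned} \tag{12}$$

By (iii) there is $\rho>0$ such that $h(\bar u+v)$ is uniformly bounded for $|v|\le\rho$. In (12) take $u=\bar u+\rho\operatorname{sign}p_\delta$ and $y=\bar y+z$ with $\|z\|_2\le1$. Since $(\eta_\delta,\bar y)+(p_\delta,\bar u+f)=0$, we get

$$\|\eta_\delta\|_2+\|p_\delta\|_1\le C_1 . \tag{13}$$

Here and below the constants $C_i$ are independent of $\delta$.

*Step 3. The bound in $L^2$.* We use difference quotients in time together with monotonicity, as in Rabinowitz (1967). Let $D_\tau z=\tau^{-1}(z(\cdot,t+\tau)-z(\cdot,t))$. This operator commutes with $\mathcal W$, and $G_\delta$ is invariant under time translations. By (11) and the monotonicity of $\partial G_\delta$,

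$$(D_\tau\beta_\delta(p_\delta),D_\tau p_\delta)+\varepsilon\|D_\tau p_\delta\|_2^2+(D_\tau f,D_\tau p_\delta)=-(D_\tau y_\delta,D_\tau\eta_\delta)\le0 .$$

The first term is nonnegative, so $\partial_tp_\delta\in L^2(Q)$. Letting $\tau\to0$, we find

$$\int_Q\beta_\delta'(p_\delta)(\partial_tp_\delta)^2\le(f_{tt},p_\delta). \tag{14}$$

Since $\lambda_k^2\le\mu_m^2+|\lambda_k^2-\mu_m^2|$, the Fourier expansion of $p_\delta$ also shows that $p_\delta\in L^2(0,T;H_0^1(\Omega))$.

Fix $\alpha>0$ with $\pm\alpha\in D(h)$, and define

$$\Phi(s)=\alpha^{-1}\max_{|v|\le\alpha}\Big(sv-h(v)-\frac\delta2v^2\Big).$$

Then $\alpha\Phi'$ is the truncation of $\beta_\delta$ at the levels $\pm\alpha$. Hence (4) holds with $M$ independent of $\delta$, and $\alpha\Phi''\le\beta_\delta'$ a.e.

Apply Proposition 2 with $J=[0,T]$ and $I=(-d-1,T+d+1)$. By periodicity, (13) and (14),

$$\|p_\delta\|_2\le C_2\big(1+|(f_{tt},p_\delta)|\big).$$

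Write $f_{tt}=f_1+f_2$ with $f_1\in L^\infty(Q)$ and $\|f_2\|_2\le(2C_2)^{-1}$. The term with $f_1$ is bounded by (13), and the term with $f_2$ is absorbed in the left side. Thus $\|p_\delta\|_2\le C_3$.

*Step 4. Passage to the limit.* Along a sequence $\delta\to0$, we have $p_\delta\to p$ and $\eta_\delta\to\eta$ weakly in $L^2(Q)$. Then $\mathcal Wp=-\eta$, and (12) becomes

$$G(y)+H(u)-(\eta,y)-(p,u+f)\ge\gamma,\qquad\forall y,u\in L^2(Q).$$

Equality holds at every optimal pair. Therefore $\eta\in\partial G(y^*)$ and $p\in\partial H(u^*)$. These inclusions are equivalent to the pointwise relations in (8) and (9).

Finally, subtract from $p$ the finite energy solution of $\Box q=-\eta$ with zero Dirichlet and initial data. By (7), applied mode by mode, the difference belongs to $\mathcal P$. Hence $p\in C([0,T];L^2(\Omega))$. $\square$

**Examples.** Let $n\le3$, and assume (iii) and (iv).

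1°. *Tracking with box constraints.* Minimize $\frac12\|y-y_d\|_2^2+\frac\nu2\|u\|_2^2$ subject to (2) and $b_1\le u\le b_2$, where $b_1<0<b_2$ and $\nu\ge0$. Suppose that $y_d\in D(\mathcal W)$ and $(\mathcal Wy_d)_{tt}\in L^2(Q)$. An optimal pair exists by the direct method.

Theorem 1, applied to $y-y_d$, gives $p\in L^2(Q)$ with $\mathcal Wp=y_d-y^*$. If $\nu>0$, then $u^*$ is the projection of $p/\nu$ on $[b_1,b_2]$. If $\nu=0$, then $u^*=b_2$ where $p>0$ and $u^*=b_1$ where $p<0$.

2°. *Bounds depending on $x$.* In the preceding example $b_1$ and $b_2$ may be bounded measurable functions of $x$. We then assume that $b_1\le-\alpha<0<\alpha\le b_2$, and read (iii) as $b_1+\rho\le\bar u\le b_2-\rho$ for some $\rho>0$. Now $\beta_\delta$ depends on $x$, but its truncation at $\pm\alpha$ does not, so the proof is unchanged.

## 4 A PROBLEM WITHOUT AN INTEGRABLE ADJOINT STATE

Hypothesis (iv) cannot be replaced by continuity in time. We say that $p\in L^1(Q)$ solves the periodic Dirichlet problem for $\Box p=-\eta$ if this equation holds when tested with each function $e^{i\mu_mt}\varphi_k$.

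**Theorem 2** *There are a bounded Lipschitz domain $\Omega\subset R^3$, a number $\kappa>0$ and a $2$-periodic function $f\in C(R;L^2(\Omega))$, $|f|\le7/8$, with the following property. Let $T=2$ and $g(x,y)=\kappa y^2/2$. Let $h(u)=u^2/2$ for $|u|\le1$ and $h(u)=+\infty$ otherwise. Then (i)–(iii) hold and problem (1) has a unique optimal pair $(y^*,u^*)$, but the periodic Dirichlet problem for $\Box p=-\kappa y^*$ has no solution in $L^1(Q)$.*

**Proof.** *Step 1. The domain.* In cylindrical coordinates $(r,\vartheta,z)$, let

$$\Omega=\{r_0<r<r_0+1,\ 0<z<Z\},\qquad Z=2\pi\sqrt{r_0(r_0+1)},\qquad s=r-r_0 .$$

The operator $A$ has a basis of eigenfunctions $r^{-1/2}\psi(s)e^{i\nu\vartheta}\sin(j\pi z/Z)$, with $\nu$ an integer and $j\ge1$. Here $\psi$ is a Dirichlet eigenfunction on $(0,1)$, with the same eigenvalue, of $-d^2/ds^2+V_{\nu j}$, where

$$V_{\nu j}(s)=\frac{\nu^2-1/4}{(r_0+s)^2}+\frac{j^2}{4r_0(r_0+1)} .$$

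The height $Z$ was chosen so that $\int_0^1V_{01}\,ds=0$.

The $k$-th eigenvalue of this operator is simple, and hence analytic in $r_0>0$. For fixed $\nu,j,k$ and $r_0\to\infty$, it equals

$$k^2\pi^2+2\int_0^1V_{\nu j}\sin^2(k\pi s)\,ds+O(\|V_{\nu j}\|_\infty^2).$$

If $(\nu,j)\ne(0,1)$, the correction to $k^2\pi^2$ is asymptotic to $(\nu^2+(j^2-1)/4)r_0^{-2}$. If $(\nu,j)=(0,1)$, then $\|V_{01}\|_\infty=O(r_0^{-3})$ and the correction is asymptotic to $3(8\pi^2k^2)^{-1}r_0^{-4}$.

So no eigenvalue is constant in $r_0$. By excluding countably many values, we can fix $r_0$ such that no number $m^2\pi^2$ is an eigenvalue of $A$. Then $\mathcal W$ is injective.

*Step 2. An element of the range of $\mathcal W^2$.* Let

$$U(x,t)=\frac{\sin\pi t}{2(|\sin\pi t|+\sin\pi s)},\qquad\theta=\frac1{48}.$$

Note that $U\in C(R;L^2(\Omega))$. We claim that there is $v\in D(\mathcal W^2)$ such that $v$ and $\mathcal W^2v-U$ are continuous on $\overline\Omega\times R$ and

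$$\|\mathcal W^2v-U\|_\infty\le\theta . \tag{15}$$

Let $X$ be the space of functions in $D(A^{5/8})$ which do not depend on $\vartheta$. The normalized eigenfunctions with $\nu=0$ are uniformly bounded, and their eigenvalues are comparable to $j^2+k^2$. By the Cauchy–Schwarz inequality, $X$ embeds in $C(\overline\Omega)$.

Direct computation gives

$$\|U_t\|_{L^2(\Omega)}\le C|\sin\pi t|^{-1/2},\qquad\|U_t\|_{H^1(\Omega)}\le C|\sin\pi t|^{-3/2}.$$

By interpolation, the norm of $U_t$ in $H^{1/4}(\Omega)=D(A^{1/8})$ is at most $C|\sin\pi t|^{-3/4}$. This is locally integrable in $t$.

Solve $w''+Aw=U$ and $v_0''+Av_0=w$ on $R$, with zero Cauchy data at $t=0$. Since $U(0)=0$,

$$w'(t)=\int_0^tA^{-1/2}\sin((t-\tau)A^{1/2})U_t(\tau)\,d\tau,\qquad v_0''(t)=\int_0^t\cos((t-\tau)A^{1/2})w'(\tau)\,d\tau .$$

Hence $w\in C^1(R;X)$ and $v_0\in C^2(R;X)$.

Choose $\chi\in C_0^\infty(R)$ with $\sum_j\chi(t+2j)=1$, and set $v_1(t)=\sum_j(\chi v_0)(t+2j)$, both sums being over all integers. We have

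$$\Box^2(\chi v_0)=\chi U+4\chi'w'+2\chi''w+4\chi''v_0''+4\chi'''v_0'+\chi''''v_0 .$$

Therefore $\mathcal W^2v_1=U+E$, where $E\in C(R;X)$ is periodic. Approximate $E$ in $C([0,2];X)$ by a real finite combination $E_1$ of eigenfunctions of $\mathcal W$. Then $v=v_1-\mathcal W^{-2}E_1$ has the required properties.

*Step 3. A singular wave.* Let $k^2\pi^2+e_k$ and $\psi_k$ be the eigenvalues and eigenfunctions for $V_{01}$, normalized by $\psi_k'(0)=k\pi$. By Step 1, $e_k\ne0$. Since $V_{01}$ is smooth and has mean zero, the classical Sturm–Liouville asymptotics give, uniformly in $s$,

$$e_k=O(k^{-1}),\qquad\psi_k(s)=\sin k\pi s-\frac{\cos k\pi s}{2k\pi}\int_0^sV_{01}+O(k^{-2}). \tag{16}$$

Set

$$a(x)=r^{-1/2}\sin(\pi z/Z),\qquad\Psi_k=a(x)\psi_k(s)\sin k\pi t,\qquad P=2\sum_{k\ge1}(1+k^{-1})\Psi_k .$$

We have $\mathcal W\Psi_k=e_k\Psi_k$. By (16), the distribution $P$ satisfies $\Box P\in D(\mathcal W)$, and the series for $\Box^2P$ converges uniformly.

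Let $\delta_0$ be the $2$-periodic Dirac measure. Summing the Fourier series which arise from (16), we obtain

$$P=a\big(\delta_0(t-s)-\delta_0(t+s)\big)+aL+B,\qquad L=\log\left|\frac{\sin\frac\pi2(t+s)}{\sin\frac\pi2(t-s)}\right| . \tag{17}$$

The function $B$ is bounded, and it is continuous off the fronts $t=\pm s$ (mod $2$). Indeed, it consists of a uniformly convergent series and a smooth multiple of $\sum k^{-1}\sin k\pi t\cos k\pi s$.

For $0<t<1$ we have

$$e^{2L}=1+\frac{\sin\pi t\,\sin\pi s}{\sin^2\frac\pi2(t-s)},\qquad|\sin\pi t-\sin\pi s|\le2\left|\sin\tfrac\pi2(t-s)\right| .$$

Thus $L\ge0$. If $\sin\pi t\le\frac12\sin\pi s$, then $L\le\log3$. Otherwise $U\ge1/6$.

*Step 4. The data.* Choose $\kappa>0$ with $\kappa\|v\|_\infty\le\theta$. Then choose $\varepsilon>0$ so that each of the numbers

$$\varepsilon\kappa^{-1}\|\Box^2P\|_\infty,\qquad\varepsilon\|B\|_\infty,\qquad\varepsilon\|a\|_\infty\log3$$

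is at most $\theta$. The measure $p=\varepsilon P-\kappa v$ has absolutely continuous part $p_0=\varepsilon(aL+B)-\kappa v$. Define

$$y^*=-\kappa^{-1}\Box p,\qquad u^*=\max\{-1,\min\{1,p_0\}\},\qquad f=\mathcal Wy^*-u^* .$$

Then $|\mathcal Wy^*-U|\le2\theta$ and $|p_0-\varepsilon aL|\le2\theta$.

Let $0<t<1$. Since $u^*\ge-2\theta$, we have $f\le\frac12+4\theta$. Where $U\ge1/6$, we have $f\ge\frac16-2\theta-1=-\frac78$. Elsewhere $u^*\le3\theta$, so $f\ge-5\theta$. As $U$ and $L$ are odd in $t$, the symmetric bounds hold for $-1<t<0$.

Thus $|f|\le7/8$, and (iii) holds with the pair $(0,-f)$. The function $u^*$ is bounded and continuous off the fronts. Hence $f\in C(R;L^2(\Omega))$ by dominated convergence.

*Step 5. Optimality.* Let $(y,u)$ be admissible with $|u|\le1$. Let $p^N\in D(\mathcal W)$ be the convolution of $p$ in time with the Fejér kernel $K_N\ge0$ of integral one.

For each $x\in\Omega$ we have $u^*(x,t)=\pm1$ near $t=\pm s$, because $L\to\pm\infty$ there. Consequently

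$$\begin{aligned}&\int_Qa\big(K_N(t-s)-K_N(t+s)\big)(u-u^*)\\&\qquad\le\int_Qa\big(K_N(t-s)(1-u^*)+K_N(t+s)(1+u^*)\big)\longrightarrow0 .\end{aligned}$$

Since $\mathcal Wp^N\to-\kappa y^*$ in $L^2(Q)$, we deduce that

$$\kappa(y^*,y-y^*)=-\lim_{N\to\infty}(p^N,u-u^*)\ge-(p_0,u-u^*)\ge-(u^*,u-u^*).$$

The last inequality holds because $u^*$ is the projection of $p_0$ on $[-1,1]$. Hence $(y^*,u^*)$ is optimal. It is unique by strict convexity.

Suppose that $\tilde p\in L^1(Q)$ solves the adjoint problem. Since $e_k\ne0$, we have $(\tilde p,\Psi_k)=\langle p,\Psi_k\rangle$ for all $k$. By (16), the right side has a positive limit. But the $\Psi_k$ are uniformly bounded and orthogonal, so they tend to zero weakly star in $L^\infty(Q)$. The left side therefore tends to zero, which is a contradiction. $\square$

## 5 THE TIME OPTIMAL CONTROL OF THE WAVE EQUATION

Proposition 2 does not require periodicity. Consider the system

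$$y''+Ay=u,\qquad y(0)=y_0,\quad y'(0)=y_1,\qquad|u(x,t)|\le1\ \text{ a.e.} \tag{18}$$

A control steers the system to rest in time $T$ if $y(T)=y'(T)=0$. Let $T^*$ be the infimum of such times, and write $Q_T=\Omega\times(0,T)$.

**Theorem 3** *Let $\Omega$ be any bounded open subset of $R^n$, $n\le3$, and let $y_0\in D(A^{3/2})$, $y_1\in D(A)$. Then $T^*$ is finite and is attained. If $T^*>2d$, there is a nonzero free wave $p\in\mathcal P$ such that every time optimal control $u^*$ satisfies*

$$u^*(x,t)\,p(x,t)=|p(x,t)|\quad\text{a.e. in }Q_{T^*}. \tag{19}$$

*Conversely, if a control steers (18) to rest in time $T$ and satisfies (19) on $Q_T$ for some nonzero $p\in\mathcal P$, then $T=T^*$.*

By the energy inequality, $T^*>2d$ whenever $\int_\Omega(|\nabla y_0|^2+y_1^2)>4d^2|\Omega|$.

**Proof.** Let $\mathcal P_N\subset\mathcal P$ be spanned by the modes with $k\le N$, and let $\mathcal P_\infty=\bigcup_N\mathcal P_N$. Denote the Fourier coefficients of the data by $y_{0k}$ and $y_{1k}$, and set

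$$\ell(p)=\sum_k(\lambda_ky_{0k}b_k-y_{1k}a_k).$$

Integration by parts shows that $u$ steers the system to rest in time $T$ exactly when $\int_{Q_T}up=\ell(p)$ for all $p\in\mathcal P_\infty$. This identity then extends to $\mathcal P$. By the Hahn–Banach theorem, such a control exists if and only if

$$\ell(p)\le\|p\|_{L^1(Q_T)},\qquad\forall p\in\mathcal P_\infty . \tag{20}$$

The assumption on the data means that $p\mapsto\ell(Ap)$ extends to a bounded functional on $\mathcal P$. Also, $A^{-1}$ is bounded from $L^1(\Omega)$ to $L^2(\Omega)$ for $n\le3$. This follows by integrating the heat semigroup bound $\|e^{-tA}\|_{L^1\to L^2}\le Ct^{-n/4}e^{-ct}$.

Let $p\in\mathcal P_\infty$ and $q=A^{-1}p$. We have $\|q(t)\|_{L^2(\Omega)}\le\|q\|_{\mathcal P}$. By (7), the integral of $\|q(t)\|_{L^2(\Omega)}$ over any unit interval is therefore at least $c\|q\|_{\mathcal P}$. For positive integers $T$ we get

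$$\ell(p)\le C\|q\|_{\mathcal P}\le C'T^{-1}\|p\|_{L^1(Q_T)} .$$

Thus $T^*<\infty$. Condition (20) is preserved as $T$ decreases to $T^*$, so $T^*$ is attained.

Now fix $T_0\in(2d,T^*)$ and let $T_0<T<T^*$. Since (20) fails, some $\mathcal P_N$ contains an element $q$ with $\ell(q)=1$ and $\|q\|_{L^1(Q_T)}<1$. Set

$$\varepsilon=T^*-T,\qquad\Phi(s)=\sqrt{s^2+\varepsilon^2}-\varepsilon .$$

Let $p_T$ minimize $\int_{Q_T}\Phi(p)$ over $\{p\in\mathcal P_N;\ \ell(p)=1\}$. Since $|s|-\varepsilon\le\Phi(s)\le|s|$,

$$\|p_T\|_{L^1(Q_T)}\le1+\varepsilon|Q_T| . \tag{21}$$

There is a multiplier $\sigma$ such that $\int_{Q_T}\Phi'(p_T)q=\sigma\ell(q)$ for all $q\in\mathcal P_N$. The choice $q=p_T$ gives $0\le\sigma\le\|p_T\|_{L^1(Q_T)}$. The choice $q=Ap_T$ gives

$$\int_{Q_T}\Phi''(p_T)|\nabla p_T|^2=\sigma\,\ell(Ap_T).$$

(A similar test function is used for unconstrained controls by Ervedoza and Zuazua (2010).)

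Apply Proposition 2 with $I=(0,T_0)$ and a fixed compact interval $J\subset(d,T_0-d)$ of positive length. Together with (7) and (21), this yields

$$\|p_T\|_{\mathcal P}\le C\big(1+|\ell(Ap_T)|\big),$$

with $C$ independent of $T$ and $N$.

Split the series for $\ell(Ap_T)$ at a fixed index, so large that the tail is at most $(2C)^{-1}\|p_T\|_{\mathcal P}$. The finitely many remaining terms are bounded by (21), because each $\varphi_k$ is bounded. Hence $\{p_T\}$ is bounded in $\mathcal P$.

Let $p$ be a weak limit point as $T\to T^*$. Then $\ell(p)=1$, so $p\ne0$. By (21) and lower semicontinuity, $\|p\|_{L^1(Q_{T^*})}\le1$. For every optimal control,

$$1=\ell(p)=\int_{Q_{T^*}}u^*p\le\int_{Q_{T^*}}|p|\le1,$$

and (19) follows.

For the converse, (19) on $Q_T$ gives $\ell(p)=\|p\|_{L^1(Q_T)}$. By (7), this exceeds $\|p\|_{L^1(Q_{T'})}$ for every $T'<T$. So no control reaches rest at time $T'$. $\square$

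3°. *Short optimal times.* Some lower bound on $T^*$ is necessary in Theorem 3. Let $\Omega=(0,\pi)$ and $0<T<\pi$. Choose $\phi\in C_0^\infty(0,\pi-T)$ with $0\le\phi\le1$ and $\phi=1$ at exactly one point. Let $(y_0,y_1)$ be the state which $u^*(x,t)=\phi(x-t)$ steers to rest in time $T$. Both components belong to $D(A^k)$ for all $k$.

Suppose that $u$ steers this state to rest in time $T'\le T$. Integrating $(\partial_t+\partial_x)(y_t-y_x)=u$ along characteristics, we get

$$T\phi(x)=\int_0^{T'}u(x+t,t)\,dt\le T'\quad\text{a.e. in }(0,\pi-T).$$

Hence $T^*=T$. But $|u^*|<1$ a.e., so (19) holds for no nonzero $p$.

**Remark.** The dimension enters the proof of Theorem 1 only through Proposition 1, which is false for $n\ge4$ by scaling. We do not know whether Theorems 1 and 3 hold in those dimensions. Nor does the argument cover controls supported in a proper subset of $\Omega$, or the range $d\le T^*\le2d$ in Theorem 3.

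## REFERENCES

- Barbu, V. (1996) Optimal control of periodic systems, in *Modelling and Optimization of Distributed Parameter Systems*. Chapman & Hall, London.
- Barbu, V. (1997) Optimal control of the one-dimensional periodic wave equation. *Applied Mathematics and Optimization*, 35, 77-90.
- Brezis, H. and Nirenberg, L. (1978) Forced vibrations for a nonlinear wave equation. *Communications on Pure and Applied Mathematics*, 31, 1-30.
- Ervedoza, S. and Zuazua, E. (2010) A systematic method for building smooth controls for smooth data. *Discrete and Continuous Dynamical Systems B*, 14, 1375-401.
- Fattorini, H.O. (1977) The time optimal problem for distributed control of systems described by the wave equation, in *Control Theory of Systems Governed by Partial Differential Equations*. Academic Press, New York.
- Foster, B. (2019) The inhomogeneous wave equation with $L^p$ data. arXiv:1911.01584.
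- Gugat, M. and Leugering, G. (2008) $L^\infty$-norm minimal control of the wave equation: on the weakness of the bang-bang principle. *ESAIM: Control, Optimisation and Calculus of Variations*, 14, 254-83.
- Kato, T. (1972) Schrödinger operators with singular potentials. *Israel Journal of Mathematics*, 13, 135-48.
- Kunisch, K. and Wachsmuth, D. (2013) On time optimal control of the wave equation, its regularization and optimality system. *ESAIM: Control, Optimisation and Calculus of Variations*, 19, 317-36.
- Rabinowitz, P.H. (1967) Periodic solutions of nonlinear hyperbolic partial differential equations. *Communications on Pure and Applied Mathematics*, 20, 145-205.
- Riesz, M. (1949) L'intégrale de Riemann-Liouville et le problème de Cauchy. *Acta Mathematica*, 81, 1-223.
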